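\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cf}[3]{(\langle #1,#2\rangle,#3)}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}
\title{Reachability Automata for Self-Modifying Pushdown Systems: Exact Exponential Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A self-modifying pushdown system (SM-PDS) can replace one of its rules by another while it runs. Touili and Ye showed that the $post^*$ and $pre^*$ images of a regular set of configurations are recognized by computable finite automata, whose state space is exponential in the total number of rules. We determine the worst-case size of the smallest such automata, up to factors polynomial in the size of the explicitly given input. With $m$ modifying rules, $4^m$ transitions are sufficient and necessary for $post^*$, and $5^m$ for $pre^*$. Both automata can be computed in time $8^m$. If we consider only configurations in which each code location holds at most one rule, the exact bound is $3^m$ in both directions, and fast matrix multiplication reduces the time to $3.6^m$. The lower bounds are unconditional, allow $\epsilon$-transitions, and hold for the image of a single configuration. Finally, we deduce from a theorem of Balasubramanian and Majumdar that no deterministic multitape Turing machine decides reachability in general SM-PDSs in time $(4-\varepsilon)^m$ times a polynomial.
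\end{abstract}

\section{Introduction}

A program that writes into its own code can hide its behaviour from static analysis, and malware often does so. To analyse such a program, one has to follow both its call stack and its current instructions. Touili and Ye \cite{TY} introduced self-modifying pushdown systems (SM-PDSs) for this purpose. A configuration of an SM-PDS records the set of currently active rules, called its \emph{phase}, and a modifying rule replaces one active rule by another.

The main theorems of \cite{TY} (Theorems 3 and 4 there) say that saturation computes finite automata for the $pre^*$ and $post^*$ images of a regular set of configurations. These automata have an initial state for every control point and every set of rules. Part of this cost is easy to remove. With $m$ modifying rules, at most $2m$ rules ever change, so each phase of the input gives rise to at most $4^m$ relevant phases. The standard pushdown algorithms then give $16^m$ transitions and time $64^m$, up to polynomial factors. It is natural to ask how large the automata really have to be.

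In this paper, we answer this question. Table~\ref{tab:main} summarizes the results. Its last row concerns \emph{proper} phases, which formalize the requirement that a code location holds at most one rule at a time. In that row the input phases are proper, and only the configurations with a proper phase are represented.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Image & States (tight) & Transitions (tight) & Time (upper bound)\\
\hline
$post^*$ & $5^{m/2}$ & $4^m$ & $8^m$\\
$pre^*$ & $3^m$ & $5^m$ & $8^m$\\
either, on proper phases & $2^m$ & $3^m$ & $3.6^m$\\
\hline
\end{tabular}
\caption{Worst-case bounds, up to factors polynomial in the input size}
\label{tab:main}
\end{table}

Thus the two directions have different exponential costs. The bounds on transitions come from a more precise result. For \emph{every} pattern of replacements, the worst-case number of transitions is, up to polynomial factors, the number of pairs of relevant phases such that the replacements can turn the first into the second. The cost of saturation is governed by the corresponding number of triples, which can be $4^m$ even for proper phases. Our algorithm for proper phases is exponentially faster than enumerating these triples.

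We do not determine the optimal running time. For general SM-PDSs, we show that its base is at least $4$ on deterministic multitape Turing machines, even if one only has to answer a single reachability question.

\medskip
{\bf Outline.}
Section~\ref{sec:def} recalls the model and defines modification graphs. Section~\ref{sec:count} counts phases, pairs and triples. Section~\ref{sec:alg} constructs the automata, and Section~\ref{sec:fast} gives the faster algorithm for proper phases. Sections~\ref{sec:size} and~\ref{sec:time} prove the lower bounds on size and on time.

\medskip
{\bf Related Work.}
Saturation for pushdown systems is developed in \cite{BEM,EHRS}, and the summary relations that we use are standard \cite{RHS}. The construction of Section~\ref{sec:alg} is this classical method applied to a restricted set of phases. Indeed, the $post^*$ procedure of \cite{TY} already visits only reachable phases if its states are created on demand. What is new for general SM-PDSs is the sharp analysis and the matching lower bounds. Later work on SM-PDSs treats LTL and CTL model checking \cite{TYltl,TYctl}. We know of no earlier tight bounds for their reachability automata.

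Recursive programs with Boolean variables are a close relative of SM-PDSs, and their reachability problem is EXPTIME-complete; see \cite{GY}. Balasubramanian and Majumdar \cite{BM} prove unconditional time lower bounds for intersecting a pushdown automaton with finite automata. Section~\ref{sec:time} is a reduction from their problem.

The use of matrix multiplication for context-free problems with an acyclic structure goes back to Valiant \cite{Val}. Computations on the subset lattice are split into matrix products by Koivisto and R\"oysk\"o \cite{KR} and by Stoian \cite{Sto}. We apply this idea to chains of three sets. As in the support rank of Cohn and Umans \cite{CU}, we allow the coefficients of a bilinear map to change.

The lower bound on transitions adapts Nechiporuk's argument for matrices without large all-ones submatrices; see \cite{JS}. We combine it with hashing modulo small primes, as in \cite{FKS}, so that a small SM-PDS can generate the hard language.

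\section{Self-modifying Pushdown Systems}\label{sec:def}

\subsection{Definition}

\begin{definition}[\cite{TY}]
An SM-PDS $\PP=(P,\Gamma,\Delta,\Delta_c)$ consists of finite sets of control points, stack symbols, ordinary rules and modifying rules. An ordinary rule has the form $\langle p,\gamma\rangle\hookrightarrow\langle p',u\rangle$ with $u\in\Gamma^*$. A modifying rule has the form $p\xrightarrow{(r_1,r_2)}p'$, where $r_1,r_2$ name rules of $\Delta\cup\Delta_c$.
\end{definition}

A configuration is $\cf{p}{w}{\theta}$, with $p\in P$, $w\in\Gamma^*$ and a phase $\theta\subseteq\Delta\cup\Delta_c$. Only rules in $\theta$ can be applied. The two kinds of rules give the steps
\begin{align*}
\cf{p}{\gamma w}{\theta}&\Rightarrow\cf{p'}{uw}{\theta},\\
\cf{p}{w}{\theta}&\Rightarrow\cf{p'}{w}{(\theta\setminus\{r_1\})\cup\{r_2\}}\qquad\text{if }r_1\in\theta.
\end{align*}
For a set $C$ of configurations, $post^*(C)$ consists of the configurations reachable from $C$, and $pre^*(C)$ of those that can reach $C$.

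\subsection{Representing sets of configurations}

A \emph{$\PP$-automaton} \cite{TY} is a nondeterministic finite automaton over $\Gamma$, possibly with $\epsilon$-transitions, whose initial states are pairs $(p,\theta)$. It accepts $\cf{p}{w}{\theta}$ if it accepts $w$ from $(p,\theta)$. Automata are given by listing their states and transitions. A pair $(p,\theta)$ may be omitted, and then nothing is accepted from it. The \emph{phases of $\A$} are those that occur in its listed initial states.

Throughout, $n$ is the total encoding length of the input. Algorithms run on a deterministic random access machine, except in Section~\ref{sec:time}. We write $[j]=\{1,\dots,j\}$.

\subsection{From SM-PDSs to modification graphs}

\begin{definition}
The \emph{modification graph} $G$ of $\PP$ has an edge $(r_1,r_2)$ whenever $r_1\ne r_2$ and this pair labels a modifying rule. Its vertex set $V$ consists of the endpoints of the edges. We write $m$ for its number of edges, so that $m\le|\Delta_c|$ and $|V|\le 2m$.
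\end{definition}

A \emph{move} along an edge $(a,b)$ takes a set $\theta$ containing $a$ to $(\theta\setminus\{a\})\cup\{b\}$. Write $\theta\preceq\theta'$ if zero or more moves take $\theta$ to $\theta'$. The phases along any run form a $\preceq$-chain. For a phase $\tau$, put
\[
\Theta^+(\tau)=\{\theta:\tau\preceq\theta\},\qquad \Theta^-(\tau)=\{\theta:\theta\preceq\tau\}.
\]

By a \emph{component} we mean a weakly connected component of $G$. A move does not change which components a phase meets. It never increases the number of elements that the phase has in a component.

\begin{definition}
A phase is \emph{proper} if it contains at most one vertex of each component. For proper $\tau$, let $\Theta^\circ(\tau)$ be the set of proper phases that agree with $\tau$ outside $V$ and meet the same components as $\tau$.
\end{definition}

A run that starts in a proper phase $\tau$ stays in $\Theta^\circ(\tau)$. So does a run that starts in any proper phase and ends in $\tau$.

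Proper phases arise from the translation of binary code in \cite[Section 3]{TY}. There, a rewritten instruction is modelled by one rule, which is replaced by the rule of another instruction at the same location. All the rules of a component then belong to one location, and a location holds one instruction at a time.

\section{Counting phases}\label{sec:count}

For a set $\Theta$ of phases, let $N_k(\Theta)$ be the number of tuples $\theta_1\preceq\dots\preceq\theta_k$ of elements of $\Theta$.

\begin{theorem}\label{th:count}
For every phase $\tau$,
\begin{align*}
N_1(\Theta^+(\tau))&\le 5^{m/2}, & N_2(\Theta^+(\tau))&\le 4^m, & N_3(\Theta^+(\tau))&\le 8^m,\\
N_1(\Theta^-(\tau))&\le 3^m, & N_2(\Theta^-(\tau))&\le 5^m, & N_3(\Theta^-(\tau))&\le 8^m.
\end{align*}
If $\tau$ is proper, then $N_1(\Theta^\circ(\tau))\le 2^m$ and $N_2(\Theta^\circ(\tau))\le 3^m$.
\end{theorem}

We first describe the graphs that will give the lower bounds.

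\begin{example}\label{ex:cycle}
In a directed cycle $1\to\dots\to\ell\to1$, all subsets of a given size $h$, $0<h<\ell$, are mutually reachable. Indeed, by advancing the elements one at a time, largest first, we can take $[h]$ to any $h$-subset, and any $h$-subset to $\{\ell-h+1,\dots,\ell\}$. A block of consecutive vertices can be rotated by moving its front element first, which brings us back to $[h]$. Hence, for a cycle of length $m\ge2$ and $|\tau\cap V|=\lfloor m/2\rfloor$,
\[
N_2(\Theta^+(\tau))\ge\binom{m}{\lfloor m/2\rfloor}^2=\Omega(4^m/m).
\]
\end{example}

\begin{example}\label{ex:edges}
For an isolated edge $a\to b$, the sets that can reach $\{b\}$ are $\{a\}$, $\{a,b\}$ and $\{b\}$. They form five comparable pairs. So if $G$ consists of $m$ disjoint edges and $\tau\cap V$ is the set of their heads, then $\Theta^-(\tau)$ has $3^m$ phases and $5^m$ comparable pairs. Its proper phases are ordered like the subsets of $[m]$. They give $2^m$ phases, $3^m$ pairs and $4^m$ triples, and they are also the phases reachable from the set of tails.
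\end{example}

\begin{example}\label{ex:paths}
On a path $a\to b\to c$, the set $\{a,b\}$ reaches five sets: itself, $\{a,c\}$, $\{b,c\}$, $\{b\}$ and $\{c\}$. Disjoint copies, with one more edge if $m$ is odd, give $N_1(\Theta^+(\tau))=\Omega(5^{m/2})$.
\end{example}

\subsection{Proof of Theorem \ref{th:count}}

The main case is that of a component that is a tree. To treat all trees at once, we order the nonempty subsets of $[v]$ by
\[
X\sqsubseteq Y\quad\text{iff}\quad \max X\le\max Y\ \text{ and }\ |X\cap[i]|\ge|Y\cap[i]|\text{ for all }i\in[v].
\]
This is a partial order, since the numbers $|X\cap[i]|$ determine $X$.

\begin{lemma}\label{lem:order}
Let $v\ge2$.
\begin{enumerate}
\item[(a)] There are at most $5^{v-1}$ pairs $X\sqsubseteq Y$.
\item[(b)] For a fixed nonempty $T\subseteq[v]$, there are at most $5^{(v-1)/2}$ sets $X\sqsupseteq T$, and at most $4^{v-1}$ pairs $(X,Y)$ with $T\sqsubseteq X\sqsubseteq Y$.
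\item[(c)] There are at most $8^{v-1}$ triples $X\sqsubseteq Y\sqsubseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the pairs with $\max Y=j$, so that $X,Y\subseteq[j]$. Encode such a pair by a walk of length $2j$ starting at height $0$. Step $2i-1$ is $+1$ if $i\in X$ and $-1$ otherwise. Step $2i$ is $-1$ if $i\in Y$ and $+1$ otherwise. The height after $2i$ steps is $2(|X\cap[i]|-|Y\cap[i]|)$. So the pairs correspond to the walks that never go below $-1$ and end with a down step.

By the reflection principle, $\binom{l+1}{\lfloor(l+1)/2\rfloor}$ walks of length $l$ never go below $-1$. Subtracting those that end with an up step leaves $\binom{2j+1}{j}-\binom{2j}{j}=\binom{2j}{j-1}$. The total number of pairs is therefore
\[
A_v=\sum_{j=1}^v\binom{2j}{j-1},\qquad (A_2,\dots,A_7)=(5,20,76,286,1078,4081).
\]
Each of these six values is at most $5^{v-1}$. The ratio of consecutive summands is $(2j+2)(2j+1)/(j(j+2))\le4$. Since $A_7\le4^6$ and $\binom{16}{7}=11440\le3\cdot4^6$, induction gives
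\begin{equation}\label{eq:large}
A_v\le4^{v-1}\qquad(v\ge7).
\end{equation}

(b) The sets $X\sqsupseteq[k]$ are those with $|X|\le k\le\max X$. Their number is $g(v,k)=\sum_{i=0}^k\binom vi-2^{k-1}$, with the following values:
\[
\begin{array}{c|rrrrrrr}
v\backslash k&1&2&3&4&5&6&7\\\hline
2&2&2\\
3&3&5&4\\
4&4&9&11&8\\
5&5&14&22&23&16\\
6&6&20&38&49&47&32\\
7&7&27&60&91&104&95&64
\end{array}
\]
With $k=|T|$ we have $[k]\sqsubseteq T$, so at most $g(v,k)$ sets lie above $T$. Every entry in row $v$ is at most $5^{(v-1)/2}$. For $v\ge8$ we have $2^v\le5^{(v-1)/2}$. This proves the first bound.

For the second bound, \eqref{eq:large} lets us assume $v\le6$. If $v\in T$, then $X$ and $Y$ contain $v$, and the bound is clear. Let $v\notin T$. For $v=2,\dots,6$, the excess $A_v-4^{v-1}$ is $1,4,12,30,54$. It suffices to find that many pairs $X\sqsubseteq Y$ with $T\not\sqsubseteq X$.

The choice $X=[v]$ gives $2^{v-1}$ such pairs, which settles $v=2,3$. For $v=4,5,6$ we use one more set. If $|T|\le v-2$, take $X=[v-1]$, which has too many elements. Otherwise $T=[v-1]$, and we take $X=[v-2]$, whose maximum is too small. By the table, we obtain at least $8+9$, $16+22$ and $32+47$ pairs respectively, which is enough.

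(c) We sum, over $Y$, the number of sets below $Y$ times the number of sets above $Y$. For $v=2$ the sum is $2+3+2=7$. For $v=3$, taking $Y$ in the order $\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\},[3]$, it is
\[
1\cdot3+3\cdot2+7\cdot1+1\cdot5+3\cdot3+4\cdot2+1\cdot4=42.
\]
Let $v\ge4$. The prefix counts of $X\cap[3]$, $Y\cap[3]$, $Z\cap[3]$ are nonincreasing in this order. So this sequence of three sets is determined by its underlying multiset, and there are at most $\binom{10}{3}=120$ choices for it. Membership of $v$ is nondecreasing along the triple, which leaves four choices. The total is at most $120\cdot4\cdot8^{v-4}\le8^{v-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:count}]
Moves in different components are independent, and rules outside $V$ never change. Hence each count is a product over the components, and we may assume that $G$ is weakly connected. Let $v=|V|$, so that $v\le m+1$. We identify phases with their intersections with $V$. If $\tau$ is empty, all counts are $1$. Otherwise all the sets concerned are nonempty.

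Suppose first that $v\le m$. Then $N_k(\Theta^\pm(\tau))\le2^{km}$. For proper $\tau$, the set $\Theta^\circ(\tau)$ has at most $m\le 2^m$ elements and at most $m^2\le3^m$ pairs.

Suppose now that $v=m+1$. Then $G$ is an oriented tree, and we number its vertices so that $a<b$ for every edge $(a,b)$. A move cannot increase a prefix count or decrease the maximum. So $X\preceq Y$ implies $X\sqsubseteq Y$. Lemma~\ref{lem:order} and the inequality $2^v-1\le3^{v-1}$ give the six bounds for $\Theta^\pm(\tau)$. For proper $\tau$, the set $\Theta^\circ(\tau)$ is a partial order with $m+1\le2^m$ elements. It has at most $\binom{m+2}{2}\le3^m$ comparable pairs.
\end{proof}

\section{Computation of $pre^*$ and $post^*$ images}\label{sec:alg}

Let $\A$ be a $\PP$-automaton. We treat each of its phases $\tau$ separately. Put $\Theta=\Theta^-(\tau)$ for $pre^*$ and $\Theta=\Theta^+(\tau)$ for $post^*$. We build a graph $K_\tau$ whose edges are labelled with stack operations. Start with the nodes $P\times\Theta$ and proceed as follows.
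\begin{enumerate}
\item For $\theta\in\Theta$ and each rule $\langle p,\gamma\rangle\hookrightarrow\langle p',\gamma_1\cdots\gamma_k\rangle$ in $\theta$, add a path from $(p,\theta)$ to $(p',\theta)$ labelled $\op{pop}\,\gamma,\op{push}\,\gamma_k,\dots,\op{push}\,\gamma_1$. Its inner nodes are fresh and have phase $\theta$.
\item Whenever a modifying rule leads from control point $p$ and phase $\theta\in\Theta$ to control point $p'$ and phase $\theta'\in\Theta$, add a $\op{nop}$ edge from $(p,\theta)$ to $(p',\theta')$.
\item For $post^*$ only, reverse all these edges and exchange $\op{push}$ with $\op{pop}$.
\item Add a disjoint copy of $\A$, all of whose nodes are assigned phase $\tau$. Relabel $\gamma$ as $\op{pop}\,\gamma$ and $\epsilon$ as $\op{nop}$. For each initial state of $\A$ of the form $(p,\tau)$, add a $\op{nop}$ edge from the node $(p,\tau)$ to the copy of that state.
\end{enumerate}

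Let $S$ be the least relation on the nodes that satisfies these saturation rules:
\begin{enumerate}
\item[$\sigma_1$:] $S$ contains all pairs $(x,x)$ and all $\op{nop}$ edges.
\item[$\sigma_2$:] If $(x,y),(y,z)\in S$, then $(x,z)\in S$.
\item[$\sigma_3$:] If $x'\xrightarrow{\op{push}\,\gamma}x$, $(x,y)\in S$ and $y\xrightarrow{\op{pop}\,\gamma}y'$, then $(x',y')\in S$.
\end{enumerate}

The automaton $\B_\tau$ has the nodes of $K_\tau$ as states. It has a transition $x\xrightarrow{\gamma}z$ whenever $(x,y)\in S$ and $y\xrightarrow{\op{pop}\,\gamma}z$ for some $y$. A state $x$ is final if $(x,y)\in S$ for a copy $y$ of a final state of $\A$.

Finally, let $\B$ be the disjoint union of the $\B_\tau$, with a fresh initial state for each pair $(p,\theta)$ that occurs. This state receives the outgoing transitions of all the nodes $(p,\theta)$, and is final if one of them is.

\begin{theorem}\label{th:upper}
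Given $\PP$ and $\A$, one can compute in time $8^mn^{O(1)}$ the following $\PP$-automata without $\epsilon$-transitions:
\begin{enumerate}
\item[(i)] one for $post^*(L(\A))$, with $5^{m/2}n^{O(1)}$ states and $4^mn^{O(1)}$ transitions;
\item[(ii)] one for $pre^*(L(\A))$, with $3^mn^{O(1)}$ states and $5^mn^{O(1)}$ transitions.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{th:upper}}

The next two lemmas hold for any explicitly given set $\Theta$ that contains $\tau$. Let $C_\tau$ be the set of configurations of $L(\A)$ with phase $\tau$.

\begin{lemma}\label{lem:correct}
Let $\theta\in\Theta$. In the $pre^*$ construction, $\B_\tau$ accepts $w$ from $(p,\theta)$ iff some run with all its phases in $\Theta$ leads from $\cf pw\theta$ to $C_\tau$. In the $post^*$ construction, the same holds for runs from $C_\tau$ to $\cf pw\theta$.
\end{lemma}

\begin{proof}
Say that a path \emph{transforms} $w$ into $w'$ if its operations can be executed on the stack $w$ and produce $w'$. After steps 1 and 2, the paths between nodes of $P\times\Theta$ perform exactly the runs whose phases lie in $\Theta$. Step 3 reverses these runs. No edge leaves the copy of $\A$. Hence the required run exists iff some path from $(p,\theta)$ to a copy of a final state transforms $w$ into $\epsilon$.

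The rules $\sigma_1$--$\sigma_3$ are the grammar of well-nested sequences of operations. So $(x,y)\in S$ iff a well-nested path leads from $x$ to $y$. A path transforms $\gamma_1\cdots\gamma_k$ into $\epsilon$ iff it has the form
\[
\pi_0,\ \op{pop}\,\gamma_1,\ \pi_1,\ \dots,\ \op{pop}\,\gamma_k,\ \pi_k
\]
with every $\pi_i$ well nested: cut it at the steps that remove the original stack symbols. Paths of this form that end in a copy of a final state correspond to the accepting paths of $\B_\tau$.
\end{proof}

\begin{lemma}\label{lem:cost}
$\B_\tau$ has $N_1(\Theta)n^{O(1)}$ states and $N_2(\Theta)n^{O(1)}$ transitions. It can be computed in time $N_3(\Theta)n^{O(1)}$, and in time $N_2(\Theta)n^{O(1)}$ if $S$ is given.
\end{lemma}

\begin{proof}
Each phase has $n^{O(1)}$ nodes. Each node has $n^{O(1)}$ incident edges, since a phase has at most two preimages under a given move. Phases increase weakly for $\preceq$ along all edges in the $pre^*$ construction, and decrease weakly along all edges in the $post^*$ construction. So $|S|\le N_2(\Theta)n^{O(1)}$. This gives the size bounds and the cost of building $\B_\tau$ from $S$.

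To compute $S$, use a worklist, and store the known pairs in search trees indexed by either endpoint. Each pair is processed once. It is combined with the incident edges by $\sigma_3$, and with the known pairs on either side by $\sigma_2$. Each triple $(x,y,z)$ with $(x,y),(y,z)\in S$ is examined at most twice, and there are at most $N_3(\Theta)n^{O(1)}$ such triples.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Runs that start in phase $\tau$ stay in $\Theta^+(\tau)$, and runs that end in phase $\tau$ stay in $\Theta^-(\tau)$. So $\B$ is correct by Lemma~\ref{lem:correct}. There are at most $n$ choices of $\tau$, and each $\Theta$ is found by a graph search in time $|\Theta|n^{O(1)}$. The bounds follow from Lemma~\ref{lem:cost} and Theorem~\ref{th:count}.
\end{proof}

\section{Faster computation for proper phases}\label{sec:fast}

For proper phases we use the same construction with $\Theta=\Theta^\circ(\tau)$. By Example~\ref{ex:edges}, there can be $4^m$ triples. We avoid enumerating them by applying most instances of $\sigma_2$ in a few large batches.

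Let $\omega$ be the exponent of matrix multiplication over $\mathbb Q$. For every $\beta>\omega$, the product of two $D\times D$ matrices has a bilinear algorithm with $O(D^\beta)$ multiplications. We have $2\le\omega<2.38$ \cite{CW}, so
\[
\lambda_0:=3+2^{6(\omega-3)/5}\qquad\text{satisfies}\qquad 3.4<\lambda_0<3.6 .
\]
The bound $\omega\le9/4$ announced in \cite{OAI} would give $\lambda_0<3.54$; we do not use it.

\begin{theorem}\label{th:fast}
Suppose that all phases of $\A$ are proper. Then $post^*(L(\A))$, and the set of configurations of $pre^*(L(\A))$ with a proper phase, are recognized by $\PP$-automata with $2^mn^{O(1)}$ states and $3^mn^{O(1)}$ transitions. For every fixed $\lambda>\lambda_0$, in particular for $\lambda=3.6$, these automata can be computed in time $\lambda^mn^{O(1)}$.
\end{theorem}

\subsection{Proof of Theorem \ref{th:fast}}

Fix $\lambda>\lambda_0$. Given a finite preorder, consider vectors $M,M'$ indexed by its comparable pairs. A \emph{scheme of length $R$} consists of integer matrices $E,E'$ with $R$ rows and $F$ with $R$ columns such that, for all $M,M'$ and all $x\preceq z$,
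\[
\big(F(EM\odot E'M')\big)(x,z)=\sum_{y:\ x\preceq y\preceq z}\eta(x,y,z)\,M(x,y)\,M'(y,z).
\]
Here $\odot$ is the entrywise product, and the $\eta(x,y,z)$ are arbitrary \emph{positive} constants. If $M,M'$ are the indicator vectors of two relations, then the nonzero entries of the result give their composition.

Every preorder has a trivial scheme, with one multiplication for each triple $x\preceq y\preceq z$. Taking Kronecker products of the matrices gives a scheme for a product of preorders. Its length is the product of the lengths.

\begin{lemma}\label{lem:scheme}
For some constant $h\ge1$, the subsets of $[h]$ ordered by inclusion have a scheme of length at most $\lambda^h$.
\end{lemma}

\begin{proof}
Choose $\beta\in(\omega,3)$ such that $\rho=2^{6(\beta-3)/5}$ satisfies $3+\rho<\lambda$. Encode a triple $X\subseteq Y\subseteq Z$ by the word in $\{0,1,2,3\}^h$ whose $i$th letter is the number of these three sets that contain $i$. Fix the number of occurrences of each letter, and let $W$ be the resulting class of words. Let $\mu$ be the least of the four numbers, and put $u=\lfloor\mu/5\rfloor$.

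Choose disjoint sets $I_1,I_2,I_3\subseteq[h]$ of sizes $7u,6u,7u$. Consider the words that have
\begin{itemize}
\item $5u$ zeros and $2u$ ones on $I_1$,
\item $3u$ ones and $3u$ twos on $I_2$,
\item $2u$ twos and $5u$ threes on $I_3$.
\end{itemize}
Each letter is used $5u\le\mu$ times. So we can fix the letters at the other positions in such a way that all these words lie in $W$.

The choice on $I_1$ affects only $Z$, the choice on $I_2$ only $Y$, and the choice on $I_3$ only $X$. These triples thus form a Cartesian product of three families of sets. Trim each family to the size
\[
D=\min\left\{\binom{7u}{2u},\binom{6u}{3u}\right\}\ge\frac{64^u}{h+1}.
\]
The inequality follows from the standard estimate $\binom{a+b}{a}\ge(a+b)^{a+b}/((a+b+1)a^ab^b)$ and from $7^7/(2^25^5)>64$. Call the trimmed product, or its image under a permutation of $[h]$, a \emph{box}. Summing $M(X,Y)M'(Y,Z)$ over $Y$ within a box is a $D\times D$ matrix product. It takes $O(D^\beta)$ multiplications.

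Permutations of $[h]$ act transitively on $W$. So a random box contains a given word of $W$ with probability $D^3/|W|$. If we take $\lceil2h|W|/D^3\rceil$ independent random boxes, a given word is missed with probability at most $\exp(-2h)<4^{-h}$. Hence some family of that many boxes covers $W$. Since $5u\ge\mu-4$, the number of multiplications for this family is
\[
O(h|W|D^{\beta-3})\le h^{O(1)}|W|\rho^{\mu}.
\]

Now add up the matrix products of all the chosen boxes, over all classes $W$. Each triple gets a positive coefficient, namely the number of boxes that contain it. After clearing denominators we have a scheme.

For a fixed letter, the sum over all words of $\rho$ raised to the number of occurrences of that letter is $(3+\rho)^h$. Hence $\sum_W|W|\rho^\mu\le4(3+\rho)^h$. The length of the scheme is thus at most $h^{O(1)}(3+\rho)^h$, which is at most $\lambda^h$ for large $h$.
\end{proof}

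This scheme is a fixed finite object and is built into the algorithm, which is therefore deterministic.

\begin{lemma}\label{lem:product}
Two relations contained in $\preceq$ on $\Theta^\circ(\tau)$ can be composed in time $\lambda^mn^{O(1)}$.
\end{lemma}

\begin{proof}
The preorder $\Theta^\circ(\tau)$ is the product of the reachability preorders of the components that $\tau$ meets. For a component with $e\ge2$ edges, use the trivial scheme. If the component has at most $e$ vertices, the length is at most $e^3\le3^e$. Otherwise it is an oriented tree, and the length is at most $\binom{e+3}{3}\le3.4^e$.

Group the single-edge components into blocks of $h$, and use Lemma~\ref{lem:scheme} for each block. A block has $3^h\le\lambda^h$ comparable pairs. For the fewer than $h$ remaining edges, use the trivial scheme.

Apply the Kronecker products of the matrices one factor at a time, as in Yates's algorithm \cite{Yat}. In every intermediate vector, each factor is indexed either by its comparable pairs or by the multiplications of its scheme. So the vector has at most $4^h\lambda^m$ entries. There are at most $m$ factors. Each has polynomial dimensions and entries bounded by a constant, so all the integers involved have polynomially many bits. The time bound follows.
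\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fast}]
Take $\Theta=\Theta^\circ(\tau)$ in Section~\ref{sec:alg}. As noted in Section~\ref{sec:def}, all the relevant runs stay in this set. So correctness and the size bounds follow from Lemmas~\ref{lem:correct} and~\ref{lem:cost} and Theorem~\ref{th:count}. It remains to compute $S$.

Number the strongly connected components of $G$ in topological order. Let $\ell(\theta)$ be the sum, over $a\in\theta\cap V$, of the number given to the strongly connected component of $a$. If $\theta\preceq\theta'$ in $\Theta$, then $\ell(\theta)\le\ell(\theta')$, with equality iff $\theta'\preceq\theta$.

The \emph{span} of a pair of nodes with phases $\theta,\theta'$ is $|\ell(\theta)-\ell(\theta')|$. It is at most $4m^2$. Spans add under $\sigma_2$. They are preserved by $\sigma_3$, because push and pop edges keep the phase. Let $S_d$ be the set of pairs of $S$ with span $d$, and let $S_{<d}=\bigcup_{i<d}S_i$.

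First compute $S_0$ by the worklist algorithm, starting from the instances of $\sigma_1$ with span $0$. Then, for $d=1,\dots,4m^2$:
\begin{enumerate}
\item Collect the pairs of span $d$ that are $\op{nop}$ edges or belong to $S_{<d}\circ S_{<d}$.
\item Using a worklist, close this set under $\sigma_3$ and under composition with $S_0$ on either side.
\end{enumerate}
Every pair obtained is in $S_d$. The converse follows by induction on the derivation of a pair of $S_d$. The cases $\sigma_1$ and $\sigma_3$ are immediate. In the case $\sigma_2$, if both premises have positive span, then step 1 finds the pair. Otherwise their spans are $0$ and $d$, and step 2 finds it.

For step 1, number the $n^{O(1)}$ nodes of each phase. Fixing the numbers of the three nodes involved reduces the composition to $n^{O(1)}$ instances of Lemma~\ref{lem:product}. For $post^*$, we first transpose the relations.

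The cost of computing $S_0$ and of all executions of step 2 is $n^{O(1)}$ times the number of triples $\theta\preceq\theta'\preceq\theta''$ with $\ell(\theta)=\ell(\theta')$ or $\ell(\theta')=\ell(\theta'')$. For each of the two conditions, this number is a product over the components. A component with $e$ edges and at most $e$ vertices contributes at most $e^3\le3^e$. In an oriented tree, the condition forces the two corresponding vertices to coincide, so the contribution is at most $\binom{e+2}{2}\le3^e$. There are thus at most $2\cdot3^m$ such triples, and the total time is $\lambda^mn^{O(1)}$.
\end{proof}

\section{Lower bounds on the size of the automata}\label{sec:size}

We now show that the bound on transitions in Lemma~\ref{lem:cost} is tight, up to polynomial factors, for every modification graph. The result applies to all $\PP$-automata, with or without $\epsilon$-transitions, however they are computed.

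\begin{theorem}\label{th:lower}
Let $G$ be a directed graph with $m\ge1$ edges and no loops or isolated vertices, and let $\tau$ be a set of its vertices. There are an SM-PDS $\PP$ with modification graph $G$ and $|\Delta_c|=m$, and a configuration $c$ whose phase meets the vertex set in $\tau$, of total size $m^{O(1)}$, such that every $\PP$-automaton for $post^*(\{c\})$ has
\[
\Omega\big(N_2(\Theta^+(\tau))/m^3\big)
\]
transitions. The same statement holds for $pre^*$ and $\Theta^-(\tau)$.

Moreover, for every $m\ge2$, each of the following lower bounds holds for some input of size $m^{O(1)}$ with $|\Delta_c|=m$ in which $L(\A)$ is a single configuration:
\begin{enumerate}
\item[(i)] for $post^*$: $\Omega(4^m/m^4)$ transitions, and $\Omega(5^{m/2})$ states;
\item[(ii)] for $pre^*$: $\Omega(5^m/m^3)$ transitions, and $3^m$ states;
\item[(iii)] for either set in Theorem~\ref{th:fast}: $\Omega(3^m/m^3)$ transitions, and $2^m$ states.
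\end{enumerate}
\end{theorem}

The SM-PDS saves copies of one phase on the stack, moves to a second phase, and applies a pseudorandom test to the pair. The test is chosen so that no transition of an automaton can serve many successful pairs. There is one obstacle: an SM-PDS can check that a rule is present, but has no instruction to check that it is absent. We overcome this by counting the active rules.

\subsection{Proof of Theorem \ref{th:lower}}

Let the vertex set be $[v]$, where $v\le2m$. We identify subsets of $[v]$ with words in $\{0,1\}^v$, and words in $\{0,1\}^{2v}$ with integers written in binary. Put $s=2v+2$ and $t=vs^4$, and let $\pi_1,\dots,\pi_t$ be the first $t$ primes. They are all of size $v^{O(1)}$.

\begin{lemma}\label{lem:hash}
For every $Z\subseteq\{0,1\}^{2v}$ there are tables $T_j:\{0,\dots,\pi_j-1\}\to\{0,1\}$ such that the function
\[
f(z)=\bigoplus_{j=1}^tT_j(z\bmod\pi_j)
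\]
and the language $L=\{z\in Z:f(z)=1\}$ have the following properties:
\begin{enumerate}
\item[(a)] $|L|\ge|Z|/4$;
\item[(b)] $L$ contains no concatenation $UW$ with $U\subseteq\{0,1\}^i$, $W\subseteq\{0,1\}^{2v-i}$ and $|U|=|W|=s$, for any $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all table entries independently and uniformly. Since $|L|\le|Z|$ and $|L|$ has expectation $|Z|/2$, property (a) holds with probability at least $1/3$.

Take any $s^2$ distinct integers in $[0,4^v)$. The product of their pairwise distances is positive and less than $2^{vs^4}=2^t$. So it has fewer than $t$ prime divisors, and the integers are distinct modulo some $\pi_j$. Conditioning on the other tables shows that their values under $f$ are independent and uniform.

There are at most $(2v+1)2^{2vs}$ choices of $i,U,W$. Hence (b) fails with probability at most $(2v+1)2^{2vs-s^2}=(2v+1)4^{-s}<1/3$.
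\end{proof}

\begin{lemma}\label{lem:nfa}
Let $L\subseteq\{0,1\}^{2v}$ satisfy (b). Suppose that a finite automaton, possibly with $\epsilon$-transitions, has distinct states $\iota(x)$ for $x\in\{0,1\}^v$. Suppose that for all $x,y\in\{0,1\}^v$ it accepts $y\bot$ from $\iota(x)$ iff $xy\in L$, where $\bot$ is a further letter. Then it has at least $|L|/((v+2)s^2)$ transitions.
\end{lemma}

\begin{proof}
For a state $q$ and $0\le i\le v$, put
\begin{align*}
U_i(q)&=\{xu: x\in\{0,1\}^v,\ u\in\{0,1\}^i,\text{ and $u$ labels a path from $\iota(x)$ to $q$}\},\\
W_i(q)&=\{w\in\{0,1\}^{v-i}: w\bot\text{ is accepted from }q\}.
\end{align*}
Then $U_i(q)W_i(q)\subseteq L$, so one of the two sets has fewer than $s$ elements.

For each $xy\in L$, fix an accepting path for $y\bot$ from $\iota(x)$. Describe each position on it before the $\bot$-transition by a pair $(q,i)$, where $q$ is the state and $i$ is the number of letters read. At the last such position we have $|W_v(q)|=1<s$. Let $(q,i)$ be the first position with $|W_i(q)|<s$.

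If this is the start of the path, charge $xy$ to the first transition of the path. That transition determines $x$, and $y\in W_0(\iota(x))$. So a transition receives fewer than $s$ charges of this kind.

Otherwise, let $(q',i')$ be the preceding position. Charge $xy$ to the transition between the two positions, and let $a\in\{0,1,\epsilon\}$ be its label. Since $|W_{i'}(q')|\ge s$, we have $|U_{i'}(q')|<s$. Also $xy\in U_{i'}(q')\,a\,W_i(q)$. So, for each of the $v+1$ values of $i'$, a transition receives fewer than $s^2$ charges of this kind.

In total, a transition receives at most $(v+2)s^2$ charges.
\end{proof}

It is convenient to describe SM-PDSs as programs. A \emph{$G$-program} is a pushdown system with a register $\theta\subseteq[v]$ and a bottom symbol $\bot$ that is never removed. Besides ordinary rules, it has two kinds of instructions leading from one control point to another. The instruction $\op{test}(a)$ blocks unless $a\in\theta$. For an edge $(a,b)$, the instruction $\op{move}(a,b)$ blocks unless $a\in\theta$, and otherwise performs the move.

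\begin{lemma}\label{lem:compile}
A $G$-program can be translated in polynomial time into an SM-PDS with modification graph $G$ and exactly $m$ modifying rules. The translation associates a phase $\hat\theta$ with each register value $\theta$. One configuration of the program reaches another iff the same holds for the corresponding configurations of the SM-PDS.
\end{lemma}

\begin{proof}
Use fresh control points $p_a,p_{ab},\op{ret},\op{ret}'$. Add a fresh stack symbol $\#$, and a stack symbol for each control point of the program. For each vertex $a$ and each edge $(a,b)$, introduce the rules
\[
r_a:\ \langle p_a,\#\rangle\hookrightarrow\langle\op{ret},\#\rangle,\qquad p_{ab}\xrightarrow{(r_a,r_b)}\op{ret}.
\]
An instruction $\op{test}(a)$ from $q$ to $q'$ becomes the rules $\langle q,\gamma\rangle\hookrightarrow\langle p_a,\#q'\gamma\rangle$, one for each stack symbol $\gamma$ of the program. An instruction $\op{move}(a,b)$ is treated in the same way, with $p_{ab}$ in place of $p_a$. Add the return rules $\langle\op{ret},\#\rangle\hookrightarrow\langle\op{ret}',\epsilon\rangle$ and $\langle\op{ret}',q'\rangle\hookrightarrow\langle q',\epsilon\rangle$.

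Let $\hat\theta$ contain all rules except the $r_a$ with $a\notin\theta$. A call to $p_a$ or $p_{ab}$ blocks iff $a\notin\theta$. Otherwise it returns to $q'$ with the original stack and the required phase.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Our programs keep a counter $\kappa\in\{0,\dots,v\}$ in their control, with the invariant $|\theta|\le\kappa$. They use three routines.

\emph{Walk.} Repeat the following any number of times. Choose an edge $(a,b)$. Either execute $\op{move}(a,b)$, or execute $\op{test}(b)$ and $\op{move}(a,b)$ and decrement $\kappa$. In the second case $|\theta|$ drops by one, so the invariant is preserved. A walk from $\theta$ ends in some $\theta'\succeq\theta$. Conversely, if $\kappa=|\theta|$ initially, then every $\theta'\succeq\theta$ can be reached with $\kappa=|\theta'|$.

\emph{Scan.} Go through the vertices in increasing or in decreasing order. For each vertex $a$, guess a bit, and execute $\op{test}(a)$ if the bit is $1$. At the end, block unless exactly $\kappa$ ones were guessed. The guessed set is contained in $\theta$ and has $\kappa\ge|\theta|$ elements. So a completed scan has guessed exactly $\theta$, and a scan can be completed whenever $\kappa=|\theta|$. The bits need not be kept in the control: as they are guessed, they can be pushed, compared with the stack, or used to update a residue.

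\emph{Check.} Push $t$ copies of the current value $\theta$, using $t$ scans. Walk to some $\theta'$. Then, for $j=1,\dots,t$, pop one copy of $\theta$ and scan $\theta'$, while computing $z\bmod\pi_j$. Here $z$ is either $\theta\theta'$ or $\theta'\theta$, as specified below. The residue is a weighted sum of the bits, so the order in which they arrive does not matter. Accumulate the parity of the values $T_j(z\bmod\pi_j)$, and block unless it is $1$.

Thus Check restores the stack. Started with $\kappa=|\theta|$, it can end in $\theta'$ iff $\theta\preceq\theta'$ and $f(z)=1$, and then $\kappa=|\theta'|$. The control holds a constant number of integers bounded by $v^{O(1)}$, so the routines have size $m^{O(1)}$.

\emph{Forward images.} Apply Lemma~\ref{lem:hash} to $Z=\{xy:\tau\preceq y\preceq x\}$. The program starts with stack $\bot$, register $\tau$ and $\kappa=|\tau|$; this is the configuration $c$. It walks to some $y$ and pushes $y$. It then runs Check with $z=\theta'\theta$ and stops at a control point $\op{end}$. For $x,y\in\{0,1\}^v$,
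\[
\cf{\op{end}}{y\bot}{\hat x}\in post^*(\{c\})\iff xy\in L.
\]
Apply Lemma~\ref{lem:nfa} with $\iota(x)=(\op{end},\hat x)$, adding any omitted initial states as isolated states. It gives at least $|Z|/(4(v+2)s^2)=\Omega(|Z|/m^3)$ transitions, and $|Z|=N_2(\Theta^+(\tau))$.

\emph{Backward images.} Apply Lemma~\ref{lem:hash} to $Z=\{xy:x\preceq y\preceq\tau\}$. The program has entry points $\op{start}_0,\dots,\op{start}_v$, where $\op{start}_k$ sets $\kappa=k$. It runs Check with $z=\theta\theta'$. It then pops $v$ bits and verifies by a scan that they spell the current register. Finally, it walks and stops at $\op{end}$. Let $c=\cf{\op{end}}{\bot}{\hat\tau}$, and let $k(x)$ be the number of ones in $x$. For $x,y\in\{0,1\}^v$,
\[
\cf{\op{start}_{k(x)}}{y\bot}{\hat x}\in pre^*(\{c\})\iff xy\in L.
\]
Lemma~\ref{lem:nfa}, with $\iota(x)=(\op{start}_{k(x)},\hat x)$, gives $\Omega(|Z|/m^3)$ transitions, and $|Z|=N_2(\Theta^-(\tau))$. If only the configurations with a proper phase are to be accepted, the same argument applies with $Z$ restricted to proper $x$.

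\emph{The extremal cases.} The bounds on transitions follow from Example~\ref{ex:cycle} for (i), and from Example~\ref{ex:edges} for (ii) and (iii). For the bounds on states, take a program with one control point $p$ at which all moves are allowed, and let $c=\cf p\bot{\hat\tau}$. The automaton must list the initial state $(p,\hat\theta)$ for every $\theta$ that occurs in the represented set. Example~\ref{ex:paths} then gives (i), and Example~\ref{ex:edges} gives (ii) and (iii).
\end{proof}

\section{A lower bound on the time}\label{sec:time}

Theorem~\ref{th:lower} does not exclude fast algorithms that avoid automata. To address these, we use the following result of Balasubramanian and Majumdar \cite[Theorem 5]{BM}. For every $k\ge1$ and $\delta>0$, no deterministic multitape Turing machine decides in time $O(N^{2k-\delta})$ whether one pushdown automaton and $k-1$ nondeterministic finite automata accept a common word. Here $N$ is the maximum size of the given automata, and the result holds for alphabets of constant size. In their model every transition reads one letter, and the pushdown automaton accepts in its final state with an empty stack.

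\begin{theorem}\label{th:time}
For every $\varepsilon\in(0,3)$, no deterministic multitape Turing machine decides in time $(4-\varepsilon)^{|\Delta_c|}n^{O(1)}$ whether one given configuration of an SM-PDS can reach another.
\end{theorem}

\subsection{Proof of Theorem \ref{th:time}}

\begin{proof}
Take an instance of the intersection problem with $k\ge2$. Let $\ell$ be the least positive even integer with $\binom{\ell}{\ell/2}\ge N$, so that $\ell=\log_2N+O(\log\log N)$. Let $G$ consist of $k-1$ disjoint directed cycles of length $\ell$. Encode the states of the $i$th finite automaton by distinct subsets of size $\ell/2$ of the $i$th cycle. Let $\tau$ be the union of the codes of the initial states.

A $G$-program starts with register $\tau$ and simulates the pushdown automaton above $\bot$. Whenever it simulates a transition that reads a letter $a$, it does the following for each $i$. It guesses a transition $(q,a,q')$ of the $i$th finite automaton and tests all vertices in the code of $q$. It then makes any number of moves in the $i$th cycle, and tests all vertices in the code of $q'$.

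The register never has more than $\ell/2$ vertices in a cycle. So passing the tests for a code means that this part of the register equals the code. By Example~\ref{ex:cycle}, any code can be changed into any other code of the same cycle. The simulation is therefore exact.

When the pushdown automaton is in its final state with stack $\bot$, the program may guess a final state of each finite automaton and test its code. It then makes any number of moves and stops at $\op{end}$. The configuration with control point $\op{end}$, stack $\bot$ and register $\tau$ is reachable iff the automata accept a common word.

By Lemma~\ref{lem:compile}, we obtain an equivalent instance for an SM-PDS with $|\Delta_c|=(k-1)\ell$. The construction takes time $(kN)^{O(1)}$, with an exponent independent of $k$. Write $4-\varepsilon=2^{2-\delta}$ with $\delta>0$. For each fixed $k$, an algorithm as in the statement would solve the intersection problem in time $O(N^{(2-\delta)(k-1)+d})$, where $d$ does not depend on $k$. For large $k$ this exponent is at most $2k-1$, which contradicts \cite[Theorem 5]{BM}.
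\end{proof}

\end{document}
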